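\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pmax}{p_{\max}}
\newcommand{\lmax}{\bar\lambda}

\title{Markov Perfect Equilibria of Periodic Double Auctions with Multiple Bids and Inadequate Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a periodic double auction (PDA) in which fully informed buyers purchase from a fixed stepwise supply curve over finitely many rounds and pay a balancing cost for any shortfall. Manvi and Subramanian proposed a Markov perfect Nash equilibrium (MPNE) for one bid per round, adequate supply and a large common balancing price. We show that their policy can fail to be an equilibrium when few rounds remain, and we determine exactly when a deterministic MPNE exists. For two or more buyers with a common balancing price, any limit on the number of bids, any amount of supply and any monotone rule for sharing ties, it exists if and only if the balancing price avoids an explicit union of intervals below the highest ask. Inside these intervals the single bid game has no MPNE even in randomized policies. Our equilibrium is explicit and computable in polynomial time. It extends to buyer-specific convex piecewise linear balancing costs whose slopes avoid the intervals, provided that one bid per linear piece is allowed and tied bids are ranked by capped balancing price.
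\end{abstract}

\section{Introduction}\label{sec:intro}
In a double auction, a market operator collects price-quantity bids from buyers and asks from sellers, and trades the compatible ones at a clearing price. A periodic double auction (PDA) repeats this procedure a fixed number of times before delivery. Wholesale electricity trading is the standard example \cite{ghosh}. A broker has several auctions in which to cover the load of a future time slot, and a balancing market charges her for whatever is missing at the end. Since all units traded in a round carry one price, she would like to spread her purchases over the rounds. While she waits, however, her competitors may take the cheap asks. An equilibrium bidding strategy has to resolve this conflict at every state of the market.

Single shot auctions of this kind are well studied. Equilibria of the $k$-double auction were obtained in \cite{chatterjee,satterthwaite}, and scale based equilibria under the average clearing price rule (ACPR) in \cite{ghosh,chandlekar}. For uniform price auctions with complete information, equilibria in which one bidder sets the price and the others act as price takers appear in \cite{vdfh,fabra}. De Frutos and Fabra \cite{frutos} treat step bids, and Yoon \cite{yoon} gives an iterative construction for many buyers with flat demands and fixed supply. From this literature we borrow the comparison of the prices that different bidders would set against price taking rivals, and the convention that ties favor the higher value.

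The work closest to ours is that of Manvi and Subramanian \cite{ms}, who introduced the Markov game studied here and the idea of letting one buyer climb the supply curve while the others bid the price cap. Their main theorem states that a particular policy of this form is a Markov perfect Nash equilibrium (MPNE) among deterministic policies. It assumes ACPR, one bid per buyer and round, adequate supply, distinct requirements and a sufficiently large common balancing price. Multiple bids and inadequate supply are left as extensions. A later paper \cite{mcs} proposes MPNE policies for buyers who may also sell, a variant that we do not treat. The theorem of \cite{ms} needs a correction. When rounds are few, a deviation can reduce the cost of the price setter by an arbitrarily large factor (Section~\ref{sec:examples}).

We keep two assumptions of \cite{ms}: information is complete, and the supply curve changes only through trade. The price may put any weight $k\in[0,1)$ on the last cleared ask, and ties may be shared by any monotone rule. If the ask prices are $p_1<\dots<p_M$, existence is governed by the set
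\begin{equation}\label{eq:gap}
G=\bigcup_{m=1}^{M-1}\big[\,kp_m+(1-k)p_{m+1},\;p_{m+1}\big).
\end{equation}
Our results are as follows. First, for a common balancing price outside $G$, in particular for any price at least $p_M$, we construct a deterministic MPNE. It covers arbitrary requirements, adequate and inadequate supply and any number of bids, and it withstands randomized, history dependent deviations (Theorem~\ref{thm:main}). Second, the same theorem allows each buyer her own convex piecewise linear balancing cost with slopes outside $G$, given one bid per piece and the tie ranking of Section~\ref{sec:clearing}. Third, the condition is sharp. With at least two buyers and a common balancing price in $G$ there is no deterministic MPNE, and with single bids there is no MPNE at all (Theorem~\ref{thm:converse}). Finally, the fixed supply curve cannot simply be dropped from the hypotheses: in the single bid game, one new ask can destroy existence although supply is adequate and the balancing price is arbitrarily large (Corollary~\ref{cor:newask}).

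\section{Market Clearing Mechanism}\label{sec:clearing}
There are $N$ buyers and $H$ rounds, and the commodity is divisible. The supply curve consists of asks $(p_m,q_m)$ with $q_m>0$ and $0\le p_1<\dots<p_M<\pmax$, where $\pmax$ is the largest admissible bid price. Put $S_0=0$ and $S_m=q_1+\dots+q_m$. Let $S(p)$ be the quantity offered at prices at most $p$, let $P(y)=p_m$ for $y\in(S_{m-1},S_m]$, and let $P(0)=0$. Thus $P(y)\le p$ if and only if $y\le S(p)$. Asks are sold cheapest first, so the remaining supply is described by the quantity $x\in[0,S_M]$ already sold. We call $x$ the \emph{position}.

Buyer $b$ has an outstanding requirement $Q^b\ge0$. A final shortfall $r$ costs her $\Psi^b(r)$, where $\Psi^b$ is nondecreasing, convex and piecewise linear with at most $J$ pieces, and $\Psi^b(0)=0$. We index her outstanding units by $u\in(0,Q^b]$ in order of purchase. The \emph{balancing price} of unit $u$ is the right derivative of $\Psi^b$ at $Q^b-u$. It is a nonincreasing, left continuous step function of $u$. Her total cost is obtained by charging each purchased unit its clearing price and each other unit its balancing price. We speak of a \emph{common balancing price} $\psi$ when $\Psi^b(r)=\psi r$ for all $b$, as in \cite{ms}.

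In each round, buyer $b$ submits a finite list of at most $K^b$ bids, where $1\le K^b\le\infty$. Their prices lie in $[0,\pmax]$ and their total quantity is at most $Q^b$. Her highest bids are attributed to her first units. The operator sorts all units by decreasing bid price. Let $B(v)$ be the resulting left continuous price at cumulative quantity $v$. The cleared volume is the largest $v$ with $x+v\le S(B(v))$, or zero if there is none, and the round \emph{closes} at the position $y=x+v$. If $v>0$, we call $B(v)$ the \emph{marginal bid price}, and all served units pay
\begin{equation}\label{eq:price}
\lambda=kP(y)+(1-k)B(v),\qquad 0\le k<1 .
\end{equation}
ACPR is the case $k=1/2$. No clearing price exceeds $\lmax=kp_M+(1-k)\pmax$.

Units with equal bid prices are served in decreasing order of their \emph{capped balancing price}, the minimum of the balancing price and $\lmax$. Units that agree in both respects form a \emph{class}. The amount left for the last class reached is divided by a \emph{monotone sharing rule}. This is any Borel function of that amount and of the buyers' claims in the class under which a buyer's share is nondecreasing in her own claim. Pro rata sharing, a fixed priority order and serving larger claims first all qualify. The ranking by capped balancing price has no effect if the balancing price is common, or if all balancing prices are at least $\lmax$.

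Let $\underline p$ be the largest of $p_1,\dots,p_M$ not exceeding $p$, with $\underline p=p$ when $p<p_1$, and define
\[
f(p)=k\underline p+(1-k)p,\qquad 0\le p\le\pmax .
\]
Then $f$ is strictly increasing, $f(p)\le p$ and $f(p_m)=p_m$. Its range is $[0,\lmax]\setminus G$.

\begin{lemma}\label{lem:price}
Suppose that a round closes at $y$.
\begin{enumerate}
\item[(i)] A served unit that was bid at price $p$ pays at least $P(y)$ and at most $f(p)$.
\item[(ii)] If a bid with price $p$ is not completely filled, then $y\ge S(p)$, and every trade in this or a later round has price at least $f(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), we have $P(y)\le B(v)\le p$. As $P(y)$ is an ask price, $P(y)\le\underline p$, and \eqref{eq:price} gives both bounds.

For (ii), we have $B(v')\ge p$ for all $v'$ slightly larger than $v$. Maximality of $v$ gives $x+v'>S(p)$, so $y\ge S(p)$. If there is trade in this round, then $P(y)\ge\underline p$ and $B(v)\ge p$, whence $\lambda\ge f(p)$. All remaining asks are priced above $p\ge f(p)$, so (i) covers the later rounds.
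\end{proof}

\section{The Markov Game Framework}\label{sec:game}
A state is a vector $s=(x,Q^1,\dots,Q^N)$ in $[0,S_M]\times[0,\infty)^N$. In particular, demand may exceed the remaining supply. In round $h$ the buyers observe the state and submit their lists simultaneously. Each pays for the quantity she receives, her requirement falls by that quantity, and the position advances by the cleared volume. After round $H$ the balancing costs are charged.

A policy selects a list of bids, possibly at random, as a function of the history. It is Markov if it depends only on the round and the state. We write $V^{b,h}_\pi(s)$ for the expected total cost of buyer $b$ from state $s$ in round $h$ under the joint policy $\pi$.

\begin{definition}
A joint Markov policy $\pi_*$ is an MPNE if
\[
V^{b,h}_{\pi_*}(s)\le V^{b,h}_{\pi^b,\pi_*^{-b}}(s)
\]
for every buyer $b$, round $h$, state $s$ and policy $\pi^b$, Markov or not.
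\end{definition}

Our negative results use only Markov deviations, so they also hold under the weaker definition in \cite{ms}.

\section{A Nash Strategy for the General Case}\label{sec:policy}
The construction uses two conditions.
\begin{enumerate}
\item[(A1)] No slope of any $\Psi^b$ lies in $G$.
\item[(A2)] For each $b$, the limit $K^b$ is at least the number of distinct values of $\min\{\psi,\lmax\}$ as $\psi$ ranges over the slopes of $\Psi^b$.
\end{enumerate}
For linear balancing costs, (A2) always holds.

By (A1), a unit with balancing price $\psi$ has a \emph{reservation price} $f^{-1}(\min\{\psi,\lmax\})$. A buyer's \emph{reservation list} bids each of her outstanding units at its reservation price. It is admissible by (A2). For $\beta<\pmax$, let $D^b(\beta)$ be the quantity of her units with reservation price strictly above $\beta$. These are exactly the units with balancing price strictly above $f(\beta)$.

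A buyer who could purchase freely at price $\rho$ would pay
\[
L^b(\rho)=\min_{0\le A\le Q^b}\big\{\rho A+\Psi^b(Q^b-A)\big\}.
\]
This function is nondecreasing in $\rho$ and at most $\Psi^b(Q^b)$. It bounds her cost from below whenever all her purchases are made at prices at least $\rho$. For $\rho=f(\beta)$ with $\beta<\pmax$, the minimum is attained at $A=D^b(\beta)$.

Next consider a buyer who is alone in the market at position $y$, with requirement $r$ and $t$ rounds to go. A \emph{plan} is a sequence of cumulative purchases $0=a_0\le\dots\le a_t\le\bar a$, where $\bar a=\min\{r,S_M-y\}$. Let $W^b_t(y,r)$ be the infimum over plans of
\begin{equation}\label{eq:solo}
\sum_{i=1}^t(a_i-a_{i-1})P(y+a_i)+\Psi^b(r-a_t).
\end{equation}
She can carry out any plan at the cost \eqref{eq:solo} through the single bids $(P(y+a_i),\,a_i-a_{i-1})$.

\begin{lemma}\label{lem:solo}
The infimum $W^b_t(y,r)$ is attained, and it can be computed with $O((t+1)(M+J)^2)$ arithmetic operations.
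\end{lemma}
\begin{proof}
Let $Z$ consist of $0$, $\bar a$, and those $a\in(0,\bar a)$ for which $y+a$ is some $S_m$ or $r-a$ is a breakpoint of $\Psi^b$. Then $|Z|\le M+J$.

Take any plan. Along the purchased units, the price paid is nondecreasing and the balancing price is nonincreasing. The units bought above their balancing price therefore form a final segment, and cancelling these purchases does not raise the cost. After this, either $a_t=0$ or unit $a_t$ has balancing price at least $P(y+a_t)$.

Now round each $a_i$ up to the nearest point of $Z$. This changes neither $P(y+a_i)$ nor the balancing price of unit $a_t$. Each affected unit either moves to an earlier round, or is newly purchased at no more than its balancing price. Again the cost does not rise. Hence plans with values in $Z$ suffice, and the best one is a shortest path through $t$ layers of $|Z|$ nodes.
\end{proof}

We now fix a round $h$ and a state $s$, and put $t=H-h$. Let $\Pi$ be the finite set consisting of the ask prices and of those reservation prices of outstanding units that are below $\pmax$. For $\beta\in\Pi$ define
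\begin{align*}
y^b(\beta)&=x+\sum\nolimits_{j\ne b}D^j(\beta),\\
\alpha^b(\beta)&=\min\{D^b(\beta),\;S(\beta)-y^b(\beta)\}.
\end{align*}
When it is positive, $\alpha^b(\beta)$ is what $b$ can secure at the bid price $\beta$ after her rivals have been served. In that case let
\begin{equation}\label{eq:c}
c^b(\beta)=f(\beta)\alpha^b(\beta)+W^b_t\big(S(\beta),Q^b-\alpha^b(\beta)\big).
\end{equation}
Let $w^b$ be the minimum of $c^b(\beta)$ over the $\beta\in\Pi$ with $\alpha^b(\beta)>0$, and let $\beta^b$ be the smallest minimizer. If there is no such $\beta$, put $w^b=\infty$.

The alternative to setting the price is to compete for a share at the cap. Let $\sigma^b$ be the quantity cleared on the bid of $b$ at $\pmax$ when everybody submits her reservation list, with $\sigma^b=0$ if she has no such bid. Put
\[
R^b=\lmax\sigma^b+\Psi^b(Q^b-\sigma^b).
\]
The asks beyond position $S(\beta)$ are priced above $f(\beta)$, and the first $\sigma^b$ units have balancing price at least $\lmax$. Therefore
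\begin{equation}\label{eq:bounds}
c^b(\beta)\ge L^b(f(\beta)),\quad L^b(\lmax)\le R^b\le\Psi^b(Q^b).
\end{equation}

Call $b$ a \emph{candidate} if $w^b<R^b$. If there are candidates, the \emph{setter} $\phi$ is the candidate with the smallest $\beta^b$, ties going to the larger requirement and then to the smaller index. We write $\rho=f(\beta^\phi)$. Under the joint policy $\pi_*$, buyer $b$ bids each outstanding unit with reservation price $\tau$ at the price
\begin{equation}\label{eq:policy}
\begin{cases}
\min\{\tau,\beta^\phi\}&\text{if $b$ is the setter},\\
\tau&\text{otherwise}.
\end{cases}
\end{equation}
This policy is deterministic and Markov, and it respects the bid limits. By Lemma~\ref{lem:solo} and $|\Pi|\le M+NJ$, the bids at a given state are found with $O(NH(M+NJ)(M+J)^2)$ arithmetic operations and one evaluation of the sharing rule. The next lemma describes how they clear.

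\begin{lemma}\label{lem:path}
Let all buyers follow $\pi_*$ from state $s$ in round $h$. If there is no candidate, each buyer $b$ has total cost at most $R^b$. Otherwise, put $\beta=\beta^\phi$ and $\alpha=\alpha^\phi(\beta)$. Then the following hold.
\begin{enumerate}
\item[(i)] Each $b\ne\phi$ has total cost at most $L^b(\rho)$.
\item[(ii)] If $\alpha=D^\phi(\beta)$, the setter has total cost at most $w^\phi$.
\item[(iii)] If $\alpha<D^\phi(\beta)$, the setter receives exactly $\alpha$ in round $h$ at a price at most $\rho$. The round closes at $S(\beta)$, and no rival retains a unit with reservation price above $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The policy never bids a unit above its reservation price. By Lemma~\ref{lem:price}(i), no unit is ever bought above its balancing price. Hence a buyer who obtains her first $A$ units at a price at most $\lambda$ has total cost at most $\lambda A+\Psi^b(Q^b-A)$. Taking $A=\sigma^b$ and $\lambda=\lmax$ proves the first claim.

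Suppose there is a setter. The units bid strictly above $\beta$ are the rivals' units with reservation price above $\beta$, and their quantity is $y^\phi(\beta)-x$. Next in the order of service come the setter's first $D^\phi(\beta)$ units, because every other unit bid at $\beta$ has reservation price exactly $\beta$. Since $y^\phi(\beta)+\alpha\le S(\beta)$, the whole first group and $\alpha$ units of the second are served. As $\alpha>0$, the price is at most $f(\beta)=\rho$.

Taking $A=D^b(\beta)$ and $\lambda=\rho$ now gives (i). In case (ii) it gives the bound $L^\phi(\rho)$, which is at most $w^\phi$ by \eqref{eq:bounds}. In case (iii) we have $y^\phi(\beta)+\alpha=S(\beta)$, and nothing further clears because the remaining bids are at most $\beta$.
\end{proof}

\section{Equilibrium Analysis}\label{sec:analysis}
A deviation may lead to states in which several buyers still compete. We avoid evaluating $\pi_*$ at those states by proving a lower bound that holds whatever the buyers do after the current round.

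\begin{lemma}\label{lem:dev}
Assume (A1). Fix a buyer $b$ and any play of the game from state $s$ in round $h$. Suppose that every unit of a rival that is not served in round $h$ was bid in that round at its reservation price, and that this price is below $\pmax$. Then the total cost of $b$ is at least $\min\{w^b,\Psi^b(Q^b)\}$.
\end{lemma}
\begin{proof}
For $0\le i\le t$, let $A_i$ be the quantity that $b$ buys in rounds $h,\dots,h+i$, and let $y_i$ be the position at which round $h+i$ closes. If $A_t=0$, her cost is $\Psi^b(Q^b)$. Otherwise let $\ell$ be the first index with $A_\ell>0$. Let $\beta$ be the largest among $P(y_\ell)$ and the reservation prices of the rival units not served in round $h$. Then $\beta\in\Pi$.

Every purchase of $b$ has price at least $f(\beta)$. If $\beta=P(y_\ell)$, this follows from Lemma~\ref{lem:price}(i), as positions never decrease. Otherwise it follows from Lemma~\ref{lem:price}(ii). So her cost is at least
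\begin{equation}\label{eq:taker}
L^b(f(\beta))=f(\beta)D^b(\beta)+\Psi^b\big(Q^b-D^b(\beta)\big).
\end{equation}
This proves the claim if $D^b(\beta)=0$, so assume $D^b(\beta)>0$.

All rival units with reservation price above $\beta$ were served in round $h$. Thus
\begin{equation}\label{eq:position}
y_i\ge y^b(\beta)+A_i,\qquad 0\le i\le t .
\end{equation}
Also $y_\ell\le S(\beta)$, because $P(y_\ell)\le\beta$. It follows that $0<A_\ell\le S(\beta)-y^b(\beta)$. Hence $\alpha=\alpha^b(\beta)$ is positive, and it suffices to show that her cost is at least $c^b(\beta)$.

If $\alpha=D^b(\beta)$, this follows from \eqref{eq:taker}, since buying nothing is a plan in \eqref{eq:c}. Otherwise $\alpha=S(\beta)-y^b(\beta)\ge A_\ell\ge A_0$. Put $a_i=\max\{A_i-\alpha,0\}$. Then $a_0=0$, and by \eqref{eq:position} this is a plan at position $S(\beta)$ with requirement $Q^b-\alpha$. Whenever $a_i>a_{i-1}$, the price in round $h+i$ is at least $P(y_i)\ge P(S(\beta)+a_i)$. Her units beyond the first $\alpha$ therefore cost at least $W^b_t(S(\beta),Q^b-\alpha)$, balancing included. Each of the first $\alpha$ units costs at least $f(\beta)$, whether purchased or not, because $\alpha\le D^b(\beta)$. The sum of the two bounds is $c^b(\beta)$.
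\end{proof}

\begin{theorem}\label{thm:main}
Consider the PDA of Sections~\ref{sec:clearing} and~\ref{sec:game} under (A1) and (A2). The policy \eqref{eq:policy} is an MPNE, and
\begin{equation}\label{eq:value}
V^{b,h}_{\pi_*}(s)=
\begin{cases}
R^b&\text{if there is no candidate},\\
w^b&\text{if $b$ is the setter},\\
L^b(\rho)&\text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
We use backward induction on $h$. Denote the right side of \eqref{eq:value} by $U^b$. We show that following $\pi_*$ costs $b$ at most $U^b$, and that she pays at least $U^b$ in every play in which her rivals follow $\pi_*$. The second bound holds play by play, so it covers randomized and history dependent deviations.

\emph{Upper bound.} Only the setter in case (iii) of Lemma~\ref{lem:path} remains to be treated. After round $h$, every outstanding rival unit has a reservation price below all remaining asks. No rival bid under $\pi_*$ will ever clear again, whatever the setter does. She could therefore carry out an optimal plan at cost $W^\phi_t(S(\beta^\phi),Q^\phi-\alpha)$. By the induction hypothesis, or trivially if $h=H$, following $\pi_*$ costs her no more. Adding her payment of at most $\rho\alpha$ in round $h$ gives $w^\phi$.

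\emph{Lower bound when $b$ is the setter or there is no candidate.} Here $U^b=\min\{w^b,R^b\}$, and all rivals submit their reservation lists in round $h$. If all their bids at $\pmax$ are filled, Lemma~\ref{lem:dev} and $\Psi^b(Q^b)\ge R^b$ give the bound.

Otherwise, by Lemma~\ref{lem:price}(ii), the whole remaining supply $S_M-x$ is sold in round $h$ at the price $\lmax$. It all goes to the top class, which consists of the units with bid price $\pmax$ and capped balancing price $\lmax$. The claim of $b$ in that class is at most her claim under her reservation list. By monotonicity of the sharing rule she receives some $A\le\sigma^b$. Her first $\sigma^b$ units have balancing price at least $\lmax$, so her cost $\lmax A+\Psi^b(Q^b-A)$ is at least $R^b$.

\emph{Lower bound when another buyer is the setter.} Here $U^b=L^b(\rho)$. If the setter's bid at $\beta^\phi$ is not completely filled, then by Lemma~\ref{lem:price}(ii) all trades have price at least $\rho$, and the bound follows.

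If that bid is filled, then so are all higher bids. Every unserved rival unit was then bid at its reservation price, which is at most $\beta^\phi<\pmax$. By Lemma~\ref{lem:dev}, buyer $b$ pays at least $\min\{w^b,\Psi^b(Q^b)\}$. We know that $\Psi^b(Q^b)\ge L^b(\rho)$. If $b$ is a candidate, then $\beta^b\ge\beta^\phi$, and \eqref{eq:bounds} gives
\[
w^b\ge L^b(f(\beta^b))\ge L^b(\rho).
\]
If she is not, then $w^b\ge R^b\ge L^b(\lmax)\ge L^b(\rho)$.
\end{proof}

In the setting of \cite{ms} the policy takes a simple form.

\begin{corollary}\label{cor:adequate}
Let the balancing price be common and at least $\lmax$. Consider a state with $x<d\le S_M$, where $d=x+\sum_bQ^b$, and put $z_m=\min\{S_m,d\}$. The setter is a buyer with the largest requirement, and every other buyer bids $(\pmax,Q^b)$. The setter bids $(p_m,Q^\phi)$, where $m$ is the smallest minimizer of
\begin{equation}\label{eq:simple}
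p_m(z_m-d+Q^\phi)+W^\phi_{H-h}(S_m,d-z_m)
\end{equation}
subject to $S_m>d-Q^\phi$.
\end{corollary}
\begin{proof}
All reservation prices equal $\pmax$, so \eqref{eq:c} reduces to \eqref{eq:simple} with $b$ in place of $\phi$. Every buyer with $Q^b>0$ is a candidate, as $w^b\le P(d)Q^b<\lmax Q^b=R^b$. Moreover $c^b(p_m)=p_mQ^b+g_m$, with $g_m$ independent of $b$.

Let two buyers have requirements $Q>Q'>0$ and smallest minimizers $m$ and $m'$. If $m>m'$, both indices are feasible for both buyers. Then $p_mQ+g_m<p_{m'}Q+g_{m'}$ and $p_{m'}Q'+g_{m'}\le p_mQ'+g_m$. Adding gives $(p_m-p_{m'})(Q-Q')<0$, which is false. So a largest buyer has the smallest $\beta^b$.
\end{proof}

If at most $H-h+1$ asks meet the interval $(d-Q^\phi,d]$, the setter can take one ask per round and pay each unit its own ask price. The first feasible index then minimizes \eqref{eq:simple}, and our bids agree with those of \cite{ms}. With fewer rounds, \cite{ms} selects the index by counting asks, whereas \eqref{eq:simple} depends on their prices and quantities.

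For linear costs, the ranking of ties can be removed at an arbitrarily small loss.

\begin{corollary}\label{cor:eps}
Let the balancing costs be linear, with possibly different slopes outside $G$, and let equal bids be divided by a monotone sharing rule alone. Let the setter bid $\beta^\phi+\varepsilon$ in place of $\beta^\phi$. For all sufficiently small $\varepsilon>0$, no deviation at any round and state saves buyer $b$ more than $\varepsilon Q^b$.
\end{corollary}
\begin{proof}
Take $\varepsilon$ below every positive difference among the ask prices, the reservation prices and $\pmax$. The setter keeps her place in the order of service, and the price is at most $\rho+\varepsilon$. By the same induction, the upper bounds in the proof of Theorem~\ref{thm:main} increase by at most $\varepsilon Q^b$. For the setter in case (iii), the increase is at most $\varepsilon\alpha+\varepsilon(Q^\phi-\alpha)$.

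The lower bounds used the ranking only when a rival's bid at $\pmax$ is unfilled. In that event, if $b$ has reservation price $\pmax$, monotonicity still gives $A\le\sigma^b$. If not, her balancing price is below $\lmax$, and she pays at least $\Psi^b(Q^b)=R^b$.
\end{proof}

We now show that, for a common balancing price, condition (A1) is also necessary.

\begin{theorem}\label{thm:converse}
Let $N\ge2$, and let $\psi$ be a common balancing price.
\begin{enumerate}
\item[(i)] For any bid limits, a deterministic MPNE exists if and only if $\psi\notin G$.
\item[(ii)] With one bid per buyer and round, an MPNE, randomized or not, exists if and only if $\psi\notin G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Existence follows from Theorem~\ref{thm:main}. Suppose that $\psi$ lies in the $m$-th interval of \eqref{eq:gap}. Fix $0<e\le\min\{q_m,q_{m+1}\}$, and consider round $H$ at any state with
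\[
x=S_m-e,\quad Q^1,Q^2\ge e,\quad Q^1+Q^2\le e+q_{m+1},
\]
and no other demand. We show that this one round game has no equilibrium of the stated kind.

Each buyer maximizes her \emph{gain}, which is $\psi-\lambda$ times the quantity she receives. Call a bid \emph{void} if its quantity is zero or its price is below $p_m$. Call any other bid \emph{low} if its price is below $p_{m+1}$, and \emph{high} otherwise. High bids are always filled. If they total more than $e$, then $\lambda\ge p_{m+1}>\psi$ and every served unit loses. Otherwise the volume is the minimum of $e$ and the total quantity of nonvoid bids, and each served unit gains
\[
\mu(p)=\psi-kp_m-(1-k)p,
\]
where $p$ is the marginal bid price. The function $\mu$ is strictly decreasing, and it is positive for $p<p_{m+1}$.

\emph{Proof of (i).} In a deterministic equilibrium nobody loses, so the volume is at most $e$. It is positive, since otherwise the bid $(p_m,e)$ would be profitable. Let $p$ be the marginal bid price.

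If $p\ge p_{m+1}$, choose $p'\in[p_m,p_{m+1})$ above the prices of all unfilled bids. A buyer who receives $A>0$ can replace her list by $(p',A)$. She still receives $A$, and the marginal bid price falls, so she gains strictly more.

If $p<p_{m+1}$, some buyer receives a quantity $\delta>0$ on bids with price $p$. Let $A$ be the quantity received by the other buyer. The bids of the first buyer above $p$ total at most $e-A-\delta$. So by bidding $(p+\eta,e)$ with small $\eta>0$, the other buyer gains at least $(A+\delta)\mu(p+\eta)>A\mu(p)$. Both cases contradict equilibrium.

\emph{Proof of (ii).} Suppose there is a mixed equilibrium. Almost every bid that a buyer uses is then a best reply.

We first show that the buyers cannot both use low bids. Compare a low bid $(p,q)$ with $(p+\eta,e-\eta)$ against a fixed rival bid $(p',q')$. As $\eta\downarrow0$, the gain of the modified bid tends to
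\[
\begin{cases}
e\,\mu(p)&\text{if the rival bid is void},\\
(e-q')^+\mu(p)&\text{if it is not void and }p'>p,\\
e\,\mu(p')&\text{if it is not void and }p'\le p .
\end{cases}
\]
In each case the gain of $(p,q)$ is at most this limit. In the third case, equality requires that $p'=p$ and that $(p,q)$ receives all of $e$. By bounded convergence, a low best reply achieves equality against almost every rival bid. If both buyers used low bids with positive probability, then almost every pair of low bids would have equal prices and give all of $e$ to each buyer, which is impossible. So we may assume that the bid of buyer 1 is almost surely void or high.

Next consider buyer 2. Let $q'$ be the quantity of the high bid of buyer 1, with $q'=0$ if that bid is void. The bid $(p_m,e)$ gains $(e-q')^+\mu(p_m)$. A high bid with quantity $q$ loses if $q+q'>e$, and otherwise gains strictly less than $q\mu(p_m)\le(e-q')\mu(p_m)$. It is thus strictly worse in every case. Hence the bid of buyer 2 is almost surely void or low.

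Buyer 1 can now secure a positive expected gain by bidding for $e$ at a price just below $p_{m+1}$. She therefore has a high best reply $(p,q)$ with positive gain, and $q\le e$. Let $\bar\mu$ be the expectation of $\mu$, evaluated at the rival's price if the rival bid is low and at $p$ if it is void. A bid $(p,\tilde q)$ with $\tilde q<e$ gains $\tilde q\bar\mu$, which has no positive maximum on $[0,e)$. Thus $q=e$, and her gain is $e\mu(p)$. Letting $\tilde q\uparrow e$ shows that $\bar\mu\le\mu(p)$, so the bid of buyer 2 is almost surely void. But then $(p_m,e)$ is strictly better than $(p,e)$, a contradiction.
\end{proof}

A future ask can play the role of a balancing price in $G$. This shows that some restriction on new asks is needed.

\begin{corollary}\label{cor:newask}
Let $0<k<1$ and $H=2$. Let two buyers need one unit each, place one bid per round and have a common balancing price $\psi\ge6$. Let the initial asks be $(1,1)$ and $(3,1)$, and let it be known that an ask $(g,2)$ with $3-2k\le g<3$ is added before round 2. Then no MPNE exists, randomized or not.
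\end{corollary}
\begin{proof}
In round 2, each buyer can cover her requirement at a unit price at most $g$ by bidding $g$. On the other hand, in every outcome of round 2 the two costs sum to at least $g$ times the total outstanding requirement. This is clear unless trade occurs at a price below $g$. In that event only the ask $(1,1)$ has been used in the two rounds, so the balancing costs are at least $\psi\ge2g$.

Hence in every equilibrium of round 2, each buyer has expected cost exactly $g$ per outstanding unit. Round 1 is then the game in the proof of Theorem~\ref{thm:converse}(ii), with $e=1$ and balancing price $g$, and it has no equilibrium.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
The following examples are exact computations with ACPR, two buyers and $H=2$.

\emph{Adequate supply.} For $n\ge2$, take the asks $(1,n+1)$, $(n,1)$ and $(n+1,3)$, the requirements $(n+2,1)$, and any common balancing price above $\pmax$. Total demand reaches ask 3, while the demand of buyer 2 alone stays within ask 1. In the notation of \cite{ms}, we have $u_1=3$, $v^1_1=1$, $v^2_1=3$ and $z_1=2$. That policy tells buyer 1 to bid the price $n$ and buyer 2 to bid $\pmax$. Buyer 1 obtains $n+1$ units at price $n$ and then one unit at price $n+1$, for a total of $(n+1)^2$.

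If she bids the price $1$ instead, she obtains $n$ units at price $1$ and then two units at price $n+1$, for a total of $3n+2$. This is the bid prescribed by \eqref{eq:simple}. For $n=10$ the two costs are $121$ and $32$, and their ratio is unbounded in $n$. Neither play uses the balancing market, so no choice of balancing price makes the policy of \cite{ms} an equilibrium here.

\emph{Inadequate supply.} Take the asks $(1,4)$ and $(2,4)$, the requirements $(7,3)$, $\pmax=10$, pro rata sharing and a common balancing price $\psi\ge\lmax=6$. In round 1,
\begin{align*}
w^1&=9+2\psi,&\beta^1&=1,&R^1&=33.6+1.4\psi,\\
w^2&=2+2\psi,&\beta^2&=2,&R^2&=14.4+0.6\psi .
\end{align*}
For $\psi<41$, buyer 1 is the setter. She bears the whole shortage, the two rounds clear at prices $1$ and $2$, and buyer 2 pays $3$ in total. For $\psi\ge41$ there is no candidate. Both buyers bid the cap, and the entire supply is sold at once at price $6$.

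\emph{Multiple bids.} Take the asks $(1,4)$ and $(3,4)$ and $\pmax=10$, so that $G=[2,3)$. Buyer 1 needs five units with balancing price $20$. Buyer 2 needs one unit with balancing price $20$ and three with balancing price $1.5$, so her reservation list is $(10,1),(2,3)$. Both are candidates, with $\beta^1=2$ and $\beta^2=3$. Buyer 1 bids $(2,5)$, at a price that is not an ask price and just excludes the cheaper units of her rival. She obtains three units at price $1.5$ and then two at price $3$. The equilibrium costs are $10.5$ and $6$.

\section{Conclusion}
For a PDA with complete information, a fixed supply curve, monotone sharing of ties and at least two buyers with a common balancing price, a deterministic MPNE exists exactly when that price lies outside $G$. The construction corrects the policy of \cite{ms} and covers the cases of multiple bids and inadequate supply left open there. Under (A1), (A2) and the stated ranking of ties, it also covers buyers with different convex piecewise linear balancing costs.

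We have not shown that the equilibrium is unique, and we have not decided whether randomized equilibria exist when the balancing price lies in $G$ and several bids are allowed. Incomplete information and strategic selling are also outside our model.

\end{document}
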